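\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\begin{document}

\title{A Short Derivation of the Size Formula\\ for Reference by Description}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A name shared by many entities can be made to refer to one of them by adding
a description. Guha and Gupta obtained a formula for the size of such a
description through a chain of approximations. We give a short proof under
the probabilistic assumptions of their derivation. A single expectation shows,
with explicit error terms, that their size is sufficient and, at uniform
salience, necessary. We then turn to random graphs with independent arcs,
where those assumptions need not hold. For balanced descriptions of uniform
salience, with disjoint name classes and equally ambiguous descriptors, the
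formula survives with a one-bit error in its (positive) denominator and a
bounded error in its numerator. An example shows that some error in the
denominator is unavoidable there.
\end{abstract}

\section{Introduction}

A traveller who asks for a ticket to `Springfield' will be asked which one.
`Springfield, near Holyoke' is more helpful. But the added name may have
several bearers too, and then the clerk has to try the possible meanings of
both names against the map. The request fails if a meaning with the wrong
Springfield happens to fit. Two programs that exchange records without common
identifiers are in the same position.

How many names must be added before no wrong meaning fits? Guha and Gupta
\cite{GG} answer as follows. In a graph with $N$ nodes, a node whose name has
ambiguity $A_x$ is described by arcs to $D$ nodes whose names have ambiguity
$A_d$, together with $bD$ arcs among those nodes. Each arc carries $F$ bits,
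and the sender may try $S$ candidate descriptions. The size needed to bring
the probability of failure down to $1/N$ is
\begin{equation}\label{formula}
D \approx \frac{A_x+(\log N)/S}{F-\max(0,\,A_d-bF)} .
\end{equation}
This is their equation (33). Their main result, equation (3), is the case in
which $S$ is large enough for $(\log N)/S$ to be dropped.

In this paper we prove (\ref{formula}), under their assumptions, by computing
the expected number of wrong meanings that fit. The proof takes about ten
lines and yields inequalities in both directions. Separately, we ask how much
of the formula remains true when the probabilities come from an actual random
graph.

\section{Background}

Distinguishing descriptions have long been studied in language generation
\cite{DR}. Guha \cite{Guha} estimated their size in random graphs by counting
collisions, for descriptions anchored at nodes with shared unique names.

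Formula (\ref{formula}) is derived in Appendices A.2 and A.3 of \cite{GG},
and we know of no other proof. That derivation treats unambiguous and
ambiguous descriptors in turn. It writes the probability of uniqueness as a
product, assumes that the ambiguities are large, linearizes the factors,
discards higher-order terms and invokes a law of large numbers for the
candidates. The errors are not estimated, and necessity is argued only for
unambiguous descriptors. The expectation used below is the leading term of
that expansion. Our point is that it can be written down directly and that
nothing else is needed.

Our tools are standard. Sorting errors by whether a nuisance message is also
wrong is how nonunique decoding is analysed in network information theory;
see Bandemer, El Gamal and Kim \cite{BEK}. For random graphs we use Aldous's
harmonic mean formula \cite{Aldous}, which is also a form of the planting
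trick \cite{AC}, and we include its one-line proof. The idea of comparing a
restricted count with the full count in this way is taken from Mossel,
Niles-Weed, Sun and Zadik \cite{spread}. Related work on planted subgraphs
\cite{sharp,LPRZ,Huleihel} asks when the hidden graph, or a fraction of its
edges, can be recovered. Here only one marked node matters.

This paper makes two contributions. The first is the short proof
(Theorem~\ref{main}). It has no case distinction and no approximation, its
sufficiency half uses one independence assumption fewer than \cite{GG}, and
its necessity half covers ambiguous descriptors. The second
(Theorem~\ref{graph}) is a version for a class of descriptions in random
graphs. The first does not depend on the second.

\section{Communication model}

We use the model of \cite{GG}, with sender and receiver seeing the same graph.

\begin{enumerate}
\item The domain is a graph with $N$ nodes and labelled arcs. The absence of
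an arc counts as a label. Nodes have names, which need not be unique. The
nodes bearing a given name form its \emph{class}.

\item A \emph{description} of a node $X$ gives the names of $X$ and of
$D\ge1$ \emph{descriptors}. It states the labels of the $D$ arcs from $X$ to
the descriptors, and of $bD$ \emph{inner} arcs between descriptors. These
statements are true and concern distinct pairs of nodes.

\item A \emph{reading} of the description consists of a node with the name of
$X$ and a $D$-tuple of nodes with the names of the descriptors. It
\emph{fits} if it makes every statement true. It is \emph{misleading} if its
first node is not $X$.

\item A description is \emph{ambiguous} if some misleading reading fits, and
\emph{unique} otherwise.

\item The sender has a given ensemble of $S$ candidate descriptions of $X$,
and \emph{fails} if all are ambiguous. We write $\Pf$ for the probability of
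failure.
\end{enumerate}

\section{Quantifying Sharing}

\subsection{Ambiguity}

Logarithms are to base 2, except for $\ln$. The class of $X$ has
$n=2^{A_x}\ge2$ nodes, and $M=2^{DA_d}$ tuples bear the names of the
descriptors. Thus $A_d$ is the average logarithm of the sizes of their
classes. Guha and Gupta introduce ambiguity as an entropy and pass to these
counts before their derivation begins. We start from the counts.

\subsection{Salience}

A statement that holds by chance with probability $2^{-F}$ has salience $F$.
The derivation in \cite{GG} rests on the following assumptions.

\begin{description}
\item[(G1)] For candidate $i$, a misleading reading fits with probability
$p_i$ if it uses the intended descriptors, and with probability $p_iq$
otherwise. Here $q=2^{-bDF}$, and the \emph{salience rate} $F$ is given by
$\frac1S\sum_i\log(1/p_i)=DF$.
\item[(G2)] Different candidates are ambiguous independently.
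\item[(G3)] The misleading readings of one candidate fit independently.
\end{description}

Assumption (G3) is implicit in their product formula. Salience is
\emph{uniform} if $p_i=2^{-DF}$ for every $i$. This is the case in which they
state their main result and argue for its necessity.

\subsection{Description Shapes}

A description is \emph{flat} if $b=0$. It is \emph{balanced} if every set of
$k$ descriptors touches at least $bk$ inner arcs. This is the classical notion
of a balanced graph \cite{ER}, applied to the inner arcs. It holds whenever
each descriptor lies on exactly $2b$ inner arcs, since an arc has only two
ends. So flat descriptions, complete ones, and those made of complete blocks
of equal size are all balanced. Only Theorem~\ref{graph} needs this notion.

\subsection{Descriptions in Random Graphs}\label{rg}

In a graph, (G1) and (G3) need not hold. A reading can be partly right, and
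different readings can test the same arc. In the \emph{random graph model}
we replace (G1)--(G3) by the following.

\begin{description}
\item[(R1)] The pairs of distinct nodes (ordered pairs, for a directed graph)
receive independent, identically distributed labels. Each label used in a
candidate has probability $p=2^{-F}$.
\item[(R2)] The classes of $X$ and of the $SD$ descriptors are pairwise
disjoint. Each descriptor class has $m=2^{A_d}$ nodes.
\item[(R3)] The candidates are balanced and fixed in advance, and the graph is
conditioned on their statements being true of the intended nodes.
\end{description}

\section{Description size for unambiguous reference}

{\bf Problem Statement:} Given $0<\epsilon<1$, find the sizes $D$ for which
$\Pf\le\epsilon$. Put
\[
R=F-\max(0,\,A_d-bF), \qquad T=A_x+\frac{\log(1/\epsilon)}{S}.
\]
For $\epsilon=1/N$, formula (\ref{formula}) says that the boundary lies at
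$DR=T$.

\begin{theorem}[the formula of Guha and Gupta]\label{main}
Assume (G1) and (G2).
\begin{enumerate}
\item[(a)] If $DR\ge T+1$, then $\Pf\le\epsilon$.
\end{enumerate}
Assume also (G3) and uniform salience.
\begin{enumerate}
\item[(b)] If $S\le\log(1/\epsilon)$ and $\Pf\le\epsilon$, then $DR\ge T-2$.
\item[(c)] For every $S$, we have $1-\Pf\le S\exp(-2^{A_x-DR-1})$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) fix the numerator of (\ref{formula}) to within three bits.
When $S>\log(1/\epsilon)$, the numerator is within one bit of $A_x$, and
part (c) supplies the converse.

In particular, take $\epsilon=1/N$ and $S=\lceil\log N\rceil$. If
$DR\ge A_x+2$, the sender fails with probability at most $1/N$. If
$DR\le A_x-1-\log(t+\ln S)$ for some $t>0$, the sender succeeds with
probability at most $e^{-t}$. For $R>0$ this is the phase change at
\[
D=\frac{A_x}{F-\max(0,\,A_d-bF)}
\]
asserted in \cite{GG}, now with an explicit window. The bounds on $D$ are
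affine in $A_x$. For a common $R$ they can therefore be averaged over the
entities in a message, up to rounding each size to an integer.

The maximum has a plain meaning. The condition $DR\ge A_x$ is the same as
\begin{equation}\label{two}
DF\ge A_x \qquad\text{and}\qquad (D+bD)F\ge A_x+DA_d .
\end{equation}
The arcs at $X$ must pay for the ambiguity of $X$, and all the arcs together
must pay for the ambiguity of all the names.

\begin{theorem}[random graphs]\label{graph}
Assume (R1)--(R3) and $R>0$.
\begin{enumerate}
\item[(a)] If $D(R-1)\ge T$, then $\Pf\le\epsilon$.
\item[(b)] If $S\le\log(1/\epsilon)$ and $\Pf\le\epsilon$, then
$D(R+1)\ge T-5$.
\item[(c)] For every $S$, we have $1-\Pf\le S\,2^{(D(R+1)-A_x)/2}$.
\end{enumerate}
\end{theorem}

The sizes in (a) and (b) are both $(1+o(1))\,T/R$ as $R,T\to\infty$. Both
theorems are proved in Appendix~\ref{proofs}. Appendix~\ref{example} shows
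that in a graph the denominator cannot always be $R$ itself. We now read off
the familiar special cases, suppressing the error terms given above.

\subsection{Flat Descriptions}

With $b=0$ and $F>A_d$, the size is $A_x/(F-A_d)$. If moreover $A_d=0$, the
random graph model satisfies (G1)--(G3) exactly, because distinct misleading
readings test disjoint sets of arcs. The sharper Theorem~\ref{main} then
applies to it.

\subsection{Deep Descriptions}

Once $bF\ge A_d$, the first condition in (\ref{two}) implies the second. The
size is $A_x/F$, as if the descriptors had unique names.

\subsection{Purely Structural Descriptions}

Let $A_x=A_d=\log N$, and include one inner arc for each pair of descriptors,
so that $b=(D-1)/2$. The second condition in (\ref{two}) becomes
$D(D+1)F/2\ge(D+1)\log N$, which is $D\ge2(\log N)/F$ and implies the first.
This case falls under Theorem~\ref{main}, whose assumptions disregard
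symmetries of the description, as \cite{GG} does. It lies outside (R2).

\subsection{Limiting Sender Computation}

A sender who does not search has $S=1$. With $A_d=0$ and $\epsilon=1/N$, the
size is $(A_x+\log N)/F$, the landmark size of \cite{GG}.

\section{Conclusion}

Under the assumptions of Guha and Gupta, their formula is a statement about
one number, the expected count of misleading readings that fit. In the random
graph model, partly correct readings also count, and they move the answer by
at most one bit per descriptor and a constant. Two matters are left aside.

\begin{itemize}
\item As in \cite{GG}, the lower bounds concern a given ensemble of $S$
candidates. They do not constrain a sender who picks the ensemble after
inspecting the other nodes in the class of $X$.
\item We have not treated the further claims of \cite{GG} about differing
views of the graph and about anonymity.
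\end{itemize}

\begin{thebibliography}{99}

\bibitem{AC}
D.~Achlioptas and A.~Coja-Oghlan.
Algorithmic barriers from phase transitions.
In {\em Proc. 49th FOCS}, pages 793--802, 2008.

\bibitem{Aldous}
D.~J. Aldous.
The harmonic mean formula for probabilities of unions: applications to sparse
random graphs.
{\em Discrete Mathematics}, 76:167--176, 1989.

\bibitem{BEK}
B.~Bandemer, A.~El~Gamal, and Y.-H. Kim.
Optimal achievable rates for interference networks with random codes.
arXiv:1210.4596, 2012.

\bibitem{DR}
R.~Dale and E.~Reiter.
Computational interpretations of the Gricean maxims in the generation of
referring expressions.
{\em Cognitive Science}, 19:233--263, 1995.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On the evolution of random graphs.
{\em Publ. Math. Inst. Hungar. Acad. Sci.}, 5:17--61, 1960.

\bibitem{Guha}
R.~V. Guha.
Communicating and resolving entity references.
arXiv:1406.6973, 2014.

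\bibitem{GG}
R.~V. Guha and V.~Gupta.
Communicating semantics: Reference by description.
arXiv:1511.06341, 2015.

\bibitem{Huleihel}
W.~Huleihel.
Recovery of planted subgraphs.
arXiv:2607.00897, 2026.

\bibitem{LPRZ}
D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik.
The fundamental limits of recovering planted subgraphs.
arXiv:2503.15723, 2025.

\bibitem{sharp}
E.~Mossel, J.~Niles-Weed, Y.~Sohn, N.~Sun, and I.~Zadik.
Sharp thresholds in inference of planted subgraphs.
arXiv:2302.14830, 2023.

\bibitem{spread}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik.
A second moment proof of the spread lemma.
arXiv:2209.11347, 2022.

\end{thebibliography}

\appendix

\section{Derivation of Results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

Let $\alpha_i$ be the probability that candidate $i$ is ambiguous. By (G1),
the expected number of its misleading readings that fit is
\[
\mu_i=(n-1)\,p_i\,\bigl(1+(M-1)q\bigr).
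\]
Put $B=\max(1,Mq)=2^{D(F-R)}$. The first factor lies between $n/2$ and $n$.
Since $q\le1\le M$, the last lies between $B$ and $2B$. Hence
$np_iB/2\le\mu_i\le2np_iB$.

The union bound gives $\alpha_i\le\mu_i$. By (G2) and $\prod_ip_i=2^{-SDF}$,
\[
\Pf=\prod_i\alpha_i\le(2nB)^S\,2^{-SDF}=2^{S(A_x+1-DR)},
\]
which proves (a).

With uniform salience, $\mu_i\ge2^{A_x-DR-1}$. By (G3) and $1-x\le e^{-x}$,
we have $1-\alpha_i\le e^{-\mu_i}$. Summing over $i$ proves (c). In (b), some
$i$ has $\alpha_i\le\delta$, where $\delta=\epsilon^{1/S}\le1/2$. Then
\[
2^{A_x-DR-1}\le\mu_i\le-\ln(1-\delta)\le2\delta ,
\]
and taking logarithms proves (b). \qed

\subsection{Proof of Theorem \ref{graph}}

By (R2), the readings of different candidates test disjoint sets of pairs, so
the candidates are ambiguous independently. Fix one candidate, and let
$\alpha$ be the probability that it is ambiguous.

Sort its readings by the set $U$ of descriptors that they get wrong. There are
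$2^D$ such sets, and a set of size $k$ accounts for at most $m^k$ tuples. By
(R2), distinct statements test distinct pairs, and a statement with a wrongly
read end tests a pair on which we have not conditioned. By balance, at least
$bk$ inner arcs touch $U$. So a reading with $|U|=k$ fits with probability at
most
\begin{equation}\label{fit}
p^{D+bk}\ \text{ if it is misleading}, \qquad p^{k+bk}\ \text{ otherwise}.
\end{equation}

\subsubsection*{Sufficiency.}
In the union bound for $\alpha$, each set $U$ contributes at most
\[
nm^kp^{D+bk}=2^{A_x-DF+k(A_d-bF)}\le2^{A_x-DR}.
\]
Thus $\alpha\le2^{A_x-D(R-1)}$. Multiplying over the candidates proves (a).

\subsubsection*{Necessity.}
We show that
\begin{equation}\label{converse}
(1-\alpha)^2\le 2^{D(R+1)}/n .
\end{equation}
We may assume $A_d\ge bF$. Otherwise, shrink each descriptor class to its
intended node and drop the inner arcs, which all remaining readings satisfy.
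This makes $A_d=b=0$, keeps $R=F$, and does not increase $\alpha$. Hence
$mp^{1+b}=2^{-R}\le1$.

Let $Z$ count the readings that fit, and let $Z_0$ count those among them that
are not misleading. By (\ref{fit}), each set $U$ contributes at most
$(mp^{1+b})^k\le1$ to $\E Z_0$, so $\E Z_0\le2^D$.

Next, consider the graph before conditioning, with probability $\Pr_0$ and
expectation $\E_0$. Give weight $1/Z$ to each reading that fits. The total
weight is at most 1, so
\[
\sum_{r}{\Pr}_0(r\text{ fits})\;\E_0[\,1/Z\mid r\text{ fits}\,]\le1 ,
\]
where $r$ ranges over all $nm^D$ readings. Permuting nodes within their
classes preserves $\Pr_0$ and $Z$, and can take any reading to the intended
one. So every term equals $p^{D+bD}\,\E[1/Z]$, and $\E[1/Z]\le2^{DR}/n$.

The candidate is unique exactly when $Z_0=Z$. By the Cauchy--Schwarz
inequality,
\[
(1-\alpha)^2\le\Bigl(\E\sqrt{Z_0/Z}\Bigr)^2\le\E Z_0\cdot\E[1/Z]
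\le2^{D(R+1)}/n .
\]
This is (\ref{converse}). Taking square roots and summing over the candidates
proves (c).

In (b), some candidate has $\alpha\le\delta=\epsilon^{1/S}\le1/2$. Let
$h=\lfloor1/(2\delta)\rfloor$, so that $h\ge1/(4\delta)$. Consider the same
candidate in a larger random graph, where the class of $X$ consists of $X$ and
$h$ groups of $n-1$ other nodes. This class has at least
$hn/2\ge n/(8\delta)$ nodes. Each group supplies a misleading reading that
fits with probability $\alpha$, so the candidate is ambiguous with probability
at most $h\alpha\le1/2$. Applying (\ref{converse}) in the larger graph gives
$1/4\le2^{D(R+1)}\cdot8\delta/n$, which is (b). \qed

\section{The Denominator in a Graph}\label{example}

In the random graph model take $S=1$, $b=0$, $p=1/4$ and $m=2$. Then $R=1$,
and the formula predicts a phase change at $D=A_x$.

Another node in the class of $X$ belongs to a reading that fits exactly when,
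for each descriptor, it has the stated arc to at least one of the two nodes in
that descriptor's class. This has probability $(1-(3/4)^2)^D=(7/16)^D$,
independently for the $n-1$ nodes. Therefore
\[
\Pf=1-\bigl(1-(7/16)^D\bigr)^{n-1}.
\]
As $n\to\infty$, the phase change occurs at
$D=A_x/\log(16/7)\approx0.84\,A_x$. So the term $R+1$ in
Theorem~\ref{graph}(b) and (c) cannot be replaced by $R$.

\end{document}
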